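\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[numbers,sectionbib]{natbib}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Fs}{F_{\mathrm{sdp}}}
\newcommand{\Yin}{Y^{\mathrm{in}}}
\newcommand{\Yout}{Y^{\mathrm{out}}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\rgrad}{grad}
\DeclareMathOperator{\proj}{Proj}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dv}{div}

\begin{document}
\mainmatter
\title{Block-Coordinate Minimization at Positive Temperature: Faster Global Rates for SDPs with Block-Diagonal Constraints}
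\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Block-coordinate minimization (BCM) is a simple method for the rank-$r$ Burer--Monteiro form of a semidefinite program (SDP) whose $n$ diagonal blocks equal $I_d$. Tian, Khosoussi and How showed that BCM brings the expected squared gradient norm below $\epsilon$ in $O(1/\epsilon)$ iterations. Their theorem does not bound the distance in cost to the SDP optimum. This report adds a first phase in which the selected block is sampled from its Gibbs distribution instead of being minimized. For every cost matrix, initial point and rank $r>d$, this phase reaches the SDP value in expectation, up to an $O(d/r)$ fraction of the range of the cost and a normalized error $\delta\ge 1/n$, in $\tO(n/\delta)$ passes over the blocks. Earlier Burer--Monteiro algorithms with this guarantee treat $d=1$, take $O(n/\delta^2)$ rounds, and compute eigenvectors. As a consequence, the initial gap in the $O(1/\epsilon)$ bound is replaced by an $O(d/r)$ fraction of the range. The $1/\epsilon$ term disappears in two cases. The bound becomes $\tO(\epsilon^{-3/5})$ for well-conditioned tight relaxations at rank $O(d)$, and $\tO(\epsilon^{-1/2-2/r})$ for all cost matrices when $r\ge 2dn+4$. In both cases the cost converges to the SDP optimum.
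\end{abstract}

\subsection*{Notations and Preliminaries}
We write $X_{[i,j]}$ for the $d\times d$ blocks of $X\in\R^{dn\times dn}$, and $Y_i$ for the $r\times d$ blocks of $Y\in\R^{r\times dn}$. Deleting $Y_i$ from $Y$ leaves $Y_{-i}$. The spectral, Frobenius and nuclear norms are $\norm{\cdot}_2$, $\norm{\cdot}_F$ and $\norm{\cdot}_*$. We set $\ip{A}{B}=\tr(A^\top B)$ and $\sym(A)=(A+A^\top)/2$. The manifold $\St(d,r)=\{y\in\R^{r\times d}:y^\top y=I_d\}$ carries the embedded metric, and $\sigma$ is its uniform probability measure. The projection onto its tangent space at $y$ is $\proj_y(A)=A-y\sym(y^\top A)$. Relative entropy is denoted by $\KL$. The symbols $c_0,c_1,c_2$ are positive absolute constants. The notation $\tO$ hides only absolute constants and powers of $\ln(1/\delta)$ or $\ln(2dL^2/\epsilon)$, with $L$ as in \eqref{eq:L}.

\section{Problem Formulation}
Let $Q\in\R^{dn\times dn}$. The following program includes the standard relaxations of Max-Cut \cite{GW} and of rotation and pose synchronization \cite{Rosen}.

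\begin{problem}[SDP]\label{prob:sdp}
Minimize $\ip{Q}{X}$ subject to $X\succeq0$ and $X_{[i,i]}=I_d$ for all $i\in[n]$.
\end{problem}

The factorization $X=Y^\top Y$ of \citet{BM} gives a non-convex problem.

\begin{problem}[rank-restricted SDP]\label{prob:bm}
Minimize $F(Y)\triangleq\ip{Q}{Y^\top Y}$ over $Y\in\St(d,r)^n$.
\end{problem}

\begin{remark}
Symmetrizing $Q$ and erasing its diagonal blocks shifts both objectives by a constant. We therefore take $Q$ symmetric and nonzero, with $Q_{[i,i]}=0$. In particular $n\ge2$.
\end{remark}

Let $\Fs$ and $F_{\max}$ be the minimum and maximum of $\ip{Q}{X}$ over the feasible set of Problem~\ref{prob:sdp}. Let $X^\star$ be a minimizer, and let $F^\star\ge\Fs$ be the optimal value of Problem~\ref{prob:bm}. Define
\begin{equation}\label{eq:L}
L\triangleq\max_i\sum_{j}\norm{Q_{[j,i]}}_2,\qquad
\kappa\triangleq\norm{X^\star}_2,\qquad
\varphi\triangleq\frac{d+1}{2r-d-1}.
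\end{equation}
The blocks of a feasible $X$ have spectral norm at most one. Hence $|\ip{Q}{X}|\le dnL$ and $1\le\kappa\le n$.

\citet{Tian}, extending \citet{Erdogdu} from $d=1$, bound the number of iterations that BCM with uniform sampling needs to reach $\E\norm{\rgrad F}_F^2\le\epsilon$ from $\Yin$ by
\begin{equation}\label{eq:source}
O\Big(\frac{dn\,C_1(Q)\,(F(\Yin)-F^\star)}{\epsilon}\Big),\qquad
C_1(Q)\triangleq\max_i\sum_j\norm{Q_{[j,i]}}_*\ge L .
\end{equation}
General analyses of block methods on manifolds have the same exponent of $\epsilon$ \cite{PengVidal,LiBMM}. The accelerated full-gradient method of \citet{CB} has exponent $7/8$ for this stopping criterion. For $d=1$, generic $Q$ and $r>\sqrt{2n}$, a damped form of BCM converges almost surely to a global optimum, with a local rate only \cite{Wang}.

The closest global rates use second-order steps. \citet{Mei} proved that every second-order critical point has cost at most $\Fs+\varphi(F_{\max}-\Fs)$. A loss of order $1/r$ is unavoidable, even for $F^\star$ itself \cite{BBT}. For $d=1$, their trust-region method comes within $\delta nL$ of this level in $O(n/\delta^2)$ steps in the worst case, using the power method to find the steps. The BCM2 algorithm of \citet{Erdogdu} needs $O(n/\delta^2)$ rounds, each consisting of $n$ block updates or a Lanczos computation. \citet{LiErdogdu} analyze Langevin dynamics for $d=1$ under nondegeneracy assumptions, with constants that depend on the landscape. This report improves both \eqref{eq:source} and the $O(n/\delta^2)$ bounds, using only single-block updates.

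\section{Algorithm}
Let $G_i\triangleq\sum_{j\ne i}Y_jQ_{[j,i]}$. Then $\norm{G_i}_2\le L$, and $F(Y)-2\ip{G_i}{Y_i}$ does not depend on $Y_i$. The $i$th block of $\rgrad F(Y)$ is $2\proj_{Y_i}(G_i)$. A \emph{BCM step} replaces $Y_i$ by $UV^\top$, where $U\Sigma V^\top$ is a thin SVD of $-G_i$. A \emph{Gibbs step}, the classical heat-bath update, instead draws $Y_i$ from
\begin{equation}\label{eq:gibbs}
\pi_i(\mathrm dy\mid Y_{-i})\ \propto\ e^{-2\beta\ip{G_i}{y}}\,\sigma(\mathrm dy),
\qquad \beta\triangleq\frac{r}{\eta L}.
\end{equation}
Here $\eta\in(0,1]$ is a normalized temperature. Algorithm~\ref{alg} runs Gibbs steps and then BCM steps. One iteration means one block update of either kind.

\begin{algorithm}[h]
\caption{BCM with a positive-temperature phase}\label{alg}
\begin{algorithmic}[1]
\State Given any $\Yin\in\St(d,r)^n$ and parameters $\eta,K_1,K_2$.
\State Apply Gibbs steps to blocks $1,\dots,n$ in order. Call the result $Y^0$.
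\For{$k=0,\dots,K_1-1$}
\State Obtain $Y^{k+1}$ from $Y^k$ by a Gibbs step on a uniformly random block.
\EndFor
\State Let $\bar Y^0$ be whichever of $\Yin$ and $Y^{K_1}$ has the smaller cost.
\For{$k=0,\dots,K_2-1$}
\State Obtain $\bar Y^{k+1}$ from $\bar Y^k$ by a BCM step on a uniformly random block.
\EndFor
\State Return $\Yout=\bar Y^k$, with $k$ uniform in $\{0,\dots,K_2-1\}$.
\end{algorithmic}
\end{algorithm}

Both kinds of step read only $G_i$. The law \eqref{eq:gibbs} is a matrix von Mises--Fisher distribution, which can be sampled exactly \cite{Hoff}. For $r\ge2d+1$, Lemma~\ref{lem:corner} shows that a sample has the form
\[
\big(UB+U_\perp(I_d-B^\top B)^{1/2}\big)V^\top .
\]
Here $U_\perp$ is a uniform $d$-frame orthogonal to $U$, and $B\in\R^{d\times d}$ has a log-concave density proportional to $e^{2\beta\tr(\Sigma B)}\det(I_d-B^\top B)^{(r-2d-1)/2}$ on $\norm{B}_2<1$. BCM corresponds to $B=I_d$. A Gibbs step thus adds $O(rd^2)$ operations and one draw in dimension $d^2$. We treat these draws, like the SVDs, as exact.

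\section{Global Convergence Analysis}
Call Problem~\ref{prob:sdp} \emph{tight with condition number $\chi$} if the following holds. There are orthogonal matrices $O_1,\dots,O_n\in\R^{d\times d}$ and a symmetric block-diagonal $\Lambda$ such that $S=Q+\Lambda\succeq0$, the kernel of $S$ is the row space of $O=[O_1\ \cdots\ O_n]$, and $\chi$ is the ratio of the largest to the smallest nonzero eigenvalue of $S$. This is the usual optimality certificate in synchronization. It gives $X^\star=O^\top O$ and $\kappa=n$.

We consider three settings. Each has a residual error $\gamma$ and a rate parameter $\omega\ge1$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{cllll}
\hline
 & cost matrix & rank & $\gamma$ & $\omega$\\
\hline
(A) & arbitrary & $r\ge d+1$ & $\varphi(F_{\max}-\Fs)$ & $\kappa+\sqrt{\kappa/\eta}$\\
(B) & tight & $r\ge 9d\chi$ & $0$ & $\kappa+\sqrt{\kappa/\eta}$\\
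(C) & arbitrary & $r\ge 2dn+4$ & $0$ & $dn\,\eta^{-8/r}$\\
\hline
\end{tabular}
\end{center}

We begin with the BCM phase. The first lemma already replaces $dC_1(Q)$ by $L$ in \eqref{eq:source} for unmodified BCM. This saves a factor of order $d^2$ when the blocks of $Q$ are multiples of orthogonal matrices.

\begin{lemma}\label{lem:bcm}
BCM steps do not increase $F$, and for any random or deterministic $\bar Y^0$,
\[
\E\norm{\rgrad F(\Yout)}_F^2\le\frac{4nL\,(\E F(\bar Y^0)-F^\star)}{K_2}.
\]
\end{lemma}

A Gibbs step can increase $F$, so in the first phase we follow the law of the iterate. For a law $\mu$ with bounded density with respect to $\sigma^{\otimes n}$, define the entropy, free energy and dissipation by
\begin{gather*}
\cH(\mu)\triangleq\KL(\mu\,\|\,\sigma^{\otimes n}),\qquad
\Phi(\mu)\triangleq\E_\mu F+\cH(\mu)/\beta,\\
\cD_i(\mu)\triangleq\E_\mu\KL\big(\mu(\cdot\mid Y_{-i})\,\|\,\pi_i(\cdot\mid Y_{-i})\big),\qquad
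\cD(\mu)\triangleq\sum_{i=1}^n\cD_i(\mu).
\end{gather*}
Let $\mu^k$ be the law of $Y^k$, and put $\ell\triangleq\ln(23/\eta)$.

\begin{lemma}\label{lem:free}
Each $\mu^k$ has a bounded density, $\cH(\mu^0)\le dnr\ell$, and
\[
\Phi(\mu^{k+1})\le\Phi(\mu^k)-\frac{\cD(\mu^k)}{\beta n},\qquad
\cH(\mu^k)\le\cD(\mu^k)+dnr\ell .
\]
\end{lemma}

The next lemma is the main new ingredient. It shows that any law with small dissipation has small expected cost, whether or not the chain has mixed.

\begin{lemma}\label{lem:main}
In each of the settings (A), (B) and (C), every law $\mu$ with bounded density satisfies
\[
\E_\mu F-\Fs\le\gamma+c_0\Big(\frac{\omega L}{r}\,\cD(\mu)+\eta\,dnL\Big).
\]
\end{lemma}

These lemmas give the two main results. Theorem~\ref{thm:value} bounds the gap to the SDP optimum, and Theorem~\ref{thm:grad} improves \eqref{eq:source}.

\begin{theorem}\label{thm:value}
In each of the settings (A), (B) and (C), for all $\Yin$, $\eta\in(0,1]$ and $k\ge0$,
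\begin{equation}\label{eq:value}
\E F(Y^k)-\Fs\le\gamma+dnL\Big(c_1\eta\ell+2\exp\Big(-\frac{\eta k}{c_1n\omega}\Big)\Big).
\end{equation}
In particular, let $\delta\in(0,1/2]$ and $\eta=c_2\delta/\ln(1/\delta)$. Then $\E F(Y^k)\le\Fs+\gamma+\delta\,dnL$ for all $k\ge K_1$, where
\[
K_1=\tO\Big(\frac{n\kappa}{\delta}+\frac{n\sqrt\kappa}{\delta^{3/2}}\Big)\ \text{ in (A) and (B)},\qquad
K_1=\tO\Big(\frac{dn^2}{\delta^{1+8/r}}\Big)\ \text{ in (C)}.
\]
\end{theorem}

For $\delta\ge1/n$, the count in (A) is $\tO(n^2/\delta)$ iterations, or $\tO(n/\delta)$ passes. The residual $\gamma$ is that of \citet{Mei}. For $d=1$ this saves a factor $1/\delta$, up to logarithms, over the worst-case round counts of \cite{Mei,Erdogdu}, before the cost of their eigenvector computations is counted.

\begin{theorem}\label{thm:grad}
Let $0<\epsilon\le L^2$. For every $\Yin$, the parameters of Algorithm~\ref{alg} can be chosen so that $\E\norm{\rgrad F(\Yout)}_F^2\le\epsilon$ and the total number of iterations is at most
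\begin{align*}
&\frac{4nL\min\{F(\Yin)-F^\star,\ \gamma\}}{\epsilon}
+\tO\Big(n^2\Big(\frac{dL^2}{\epsilon}\Big)^{3/5}\Big)&&\text{in (A)},\\
&\tO\Big(n^2\Big(\frac{dL^2}{\epsilon}\Big)^{3/5}\Big)&&\text{in (B)},\\
&\tO\Big(dn^2\Big(\frac{L^2}{\epsilon}\Big)^{1/2+2/r}\Big)&&\text{in (C)}.
\end{align*}
The same output satisfies $\E F(\Yout)\le\Fs+\gamma+\delta\,dnL$, where $\delta=\frac12(\epsilon/(dL^2))^{2/5}$ in (A) and (B), and $\delta=\frac12(\epsilon/L^2)^{1/2-2/r}$ in (C).
\end{theorem}

When the initial gap has order $dnL$, the bound \eqref{eq:source} has order at least $d^2n^2L^2/\epsilon$. The smaller exponents in Theorem~\ref{thm:grad} therefore cost no extra power of $n$ or $d$. In (C), the factor $(L^2/\epsilon)^{2/r}$ is at most $e^2$ whenever $\epsilon\ge e^{-r}L^2$. When setting parameters, one may replace $\kappa$ by $n$ and $F_{\max}-\Fs$ by $2dnL$.

\begin{remark}
Several ideas in the proofs come from earlier work. Small entropy dissipation is used as a notion of stationarity in \cite{Bala,Liu}. Vector fields certify escape from saddle points in \cite{ZLC}, and blockwise transport maps give entropy contraction for log-concave Gibbs samplers in \cite{ALZ}. Averaging the Hessian over Gaussian directions built from $X^\star$ is due to \citet{Mei}. For tight problems, this averaging gives the landscape theorems of \cite{McRae,Ling}, with sharper rank constants than (B). The log-determinant that appears in (C) is the barrier of the row-by-row method \cite{Wen}.
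\end{remark}

\begin{remark}
The improved exponents are proved for Algorithm~\ref{alg}, not for unmodified BCM. For arbitrary $Q$ at small rank, the $1/\epsilon$ term is reduced but not removed. Our comparisons concern methods that work on Problem~\ref{prob:bm}. Convex solvers offer other trade-offs; for example, \citet{LP} solve the case $d=1$ in nearly linear time at fixed accuracy.
\end{remark}

\begin{appendices}
\section{Proofs}

\begin{proof}[Lemma~\ref{lem:bcm}]
Write $-G_i=Y_i^+T$, where $Y_i^+$ is the updated block and $T=(G_i^\top G_i)^{1/2}\preceq LI_d$. The cost decreases by
\[
2\ip{G_i}{Y_i-Y_i^+}=2\tr T-2\ip{Y_i}{Y_i^+T}=\norm{(Y_i-Y_i^+)T^{1/2}}_F^2 .
\]
Since $\proj_{Y_i}(Y_iT)=0$,
\[
\norm{\proj_{Y_i}(G_i)}_F^2\le\norm{(Y_i-Y_i^+)T}_F^2\le L\norm{(Y_i-Y_i^+)T^{1/2}}_F^2 .
\]
Averaging over $i$, the expected decrease from $\bar Y^k$ is at least $\norm{\rgrad F(\bar Y^k)}_F^2/(4nL)$. Summing over $k<K_2$ proves the claim. \qed
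\end{proof}

\begin{proof}[Lemma~\ref{lem:free}]
The set $\St(d,r)$ lies in the unit ball of $(\R^{r\times d},\norm{\cdot}_2)$. By the volume bound for nets, it is covered by at most $(3/\eta)^{dr}$ balls of radius $\eta$ centered on it. By orthogonal invariance, every such ball has $\sigma$-measure at least $(\eta/3)^{dr}$. On the ball around $y$, the function $2\beta\ip{G_i}{\cdot}$ differs from its value at $y$ by at most $2\beta dL\eta=2dr$. Hence
\begin{equation}\label{eq:density}
\mathrm d\pi_i/\mathrm d\sigma\le(3e^2/\eta)^{dr}\le e^{dr\ell}.
\end{equation}
The density of $\mu^0$ is a product of $n$ such conditional densities, so $\cH(\mu^0)\le dnr\ell$. By \eqref{eq:density}, a Gibbs step also preserves boundedness of the density.

Let $\pi\propto e^{-\beta F}\sigma^{\otimes n}$, whose block conditionals are the $\pi_i$. The difference $\beta\Phi(\mu)-\KL(\mu\|\pi)$ does not depend on $\mu$. By the chain rule, a Gibbs step on block $i$ lowers $\KL(\mu\|\pi)$ by exactly $\cD_i(\mu)$. The law $\mu^{k+1}$ is the average of the $n$ resulting laws, so convexity of $\KL$ gives the bound on $\Phi$.

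Finally, subadditivity of entropy for product measures \cite[Chapter~4]{BLM} states that
$\cH(\mu)\le\sum_i\E_\mu\KL(\mu(\cdot\mid Y_{-i})\|\sigma)$.
The $i$th term equals $\cD_i(\mu)+\E_\mu\ln(\mathrm d\pi_i/\mathrm d\sigma)$, and \eqref{eq:density} finishes the proof. \qed
\end{proof}

Both parts of the proof of Lemma~\ref{lem:main} use the same consequence of Jensen's inequality. Call $w(Y)>0$ a \emph{test for block $i$} if $\ln w$ is bounded below and $\int w\,\mathrm d\pi_i(\cdot\mid Y_{-i})\le1$ for almost every $Y_{-i}$. Every such test satisfies
\begin{equation}\label{eq:test}
\cD_i(\mu)\ge\E_\mu\ln w .
\end{equation}

\begin{proof}[Lemma~\ref{lem:main}, settings (A) and (B)]
Let $\nu\triangleq r-(d+1)/2\in[r/2,r]$ and $\tau\triangleq\nu/(2\beta)\le\eta L/2$. Define the following functions of $Y$:
\[
R\triangleq\tfrac12\rgrad F(Y)+\tau Y,\qquad V\triangleq R(X^\star+\eta I),\qquad q\triangleq\ip{R}{V}.
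\]
Since $\eta I\preceq X^\star+\eta I\preceq2\kappa I$,
\begin{equation}\label{eq:q}
\norm{R}_F^2\le q/\eta,\qquad\norm{V}_F^2\le2\kappa q .
\end{equation}

\emph{Step 1: the tests.}
Fix $Y_{-i}$ and regard all quantities as functions of $y=Y_i$. Let $u_i(y)=\proj_y(V_i)$, and let $\psi_t$ be the flow of $-u_i$ on $\St(d,r)$. Put $s\triangleq1/(48L\omega)$ and
\[
w_i(Y)\triangleq e^{-2\beta\ip{G_i}{\psi_s(y)-y}}\,\mathrm{Jac}\,\psi_s(y).
\]
A change of variables gives $\int w_i\,\mathrm d\pi_i=1$, so $w_i$ is a test. By Liouville's formula,
\begin{equation}\label{eq:liouville}
\ln w_i=\int_0^sh_i(\psi_t(y))\,\mathrm dt,\qquad h_i\triangleq2\beta\ip{G_i}{u_i}-\dv u_i .
\end{equation}

\emph{Step 2: the divergence.}
Let $(E_a)$ be an orthonormal basis of the tangent space at $y$. This space is the orthogonal sum of $\{y\Omega:\Omega^\top=-\Omega\}$ and $\{E:y^\top E=0\}$. Therefore
\[
\sum_aE_a^\top E_a=\Big(\frac{d-1}{2}+r-d\Big)I_d=\nu I_d .
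\]
Write $\partial_a$ for the derivative in $y$ along $E_a$. Differentiating $u_i=V_i-y\sym(y^\top V_i)$ and discarding normal components gives
\[
\dv u_i=\sum_a\ip{E_a}{\partial_aV_i}-\nu\ip{y}{V_i}.
\]
We have $V_i=(1+\eta)R_i+\sum_{j\ne i}R_jX^\star_{[j,i]}$. From $R_i=G_i-y\sym(y^\top G_i)+\tau y$ we obtain
\[
\sum_a\ip{E_a}{\partial_aR_i}=\nu\big(\tau d-\ip{G_i}{y}\big).
\]
For $j\ne i$ we have $\partial_aR_j=\proj_{Y_j}(E_aQ_{[i,j]})$. Let $\Xi\in\R^{r\times dn}$ have independent $\mathcal N(0,X^\star)$ rows. Then $\E_\Xi\ip{A}{\Xi_i}\ip{B}{\Xi_j}=\ip{A}{BX^\star_{[j,i]}}$ for all $A,B\in\R^{r\times d}$. Consequently,
\begin{equation}\label{eq:b}
\sum_{j\ne i}\sum_a\ip{E_a}{(\partial_aR_j)X^\star_{[j,i]}}
=\sum_{j\ne i}\E_\Xi\ip{\proj_{Y_i}(\Xi_i)Q_{[i,j]}}{\proj_{Y_j}(\Xi_j)}\triangleq b_i .
\end{equation}
The choice of $\tau$ gives $2\beta\ip{G_i}{u_i}+\nu\ip{y}{V_i}=2\beta\ip{R_i}{V_i}$. Thus
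\begin{equation}\label{eq:h}
h_i=2\beta\ip{R_i}{V_i}+(1+\eta)\nu\big(\ip{G_i}{y}-\tau d\big)-b_i .
\end{equation}
Define $\cA(Y)\triangleq\nu F(Y)-\sum_ib_i$. Since $\sum_i\ip{G_i}{Y_i}=F(Y)\ge-dnL$ and $(1+\eta)\tau\le\eta L$,
\begin{equation}\label{eq:sumh}
\sum_ih_i(Y_i)\ge2\beta q+\cA(Y)-2\eta r\,dnL .
\end{equation}

\emph{Step 3: variation along the flow.}
Lipschitz constants below refer to the variable $y$ and the Frobenius norm. The block $R_i$ is $3L$-Lipschitz, and $R_j$ is $\norm{Q_{[i,j]}}_2$-Lipschitz for $j\neq i$. Hence $V_i$ is $7L$-Lipschitz.

Evaluate $R$, $V$ and $q$ at the starting point $Y$, and put $v_i=\norm{V_i}_F$. The displacement $\Delta=\max_{0\le t\le s}\norm{\psi_t(y)-y}_F$ satisfies $\Delta\le s(v_i+7L\Delta)$. Since $14Ls\le1$, we get $\Delta\le2sv_i$, and the norm of $V_i$ stays at most $2v_i$ along the flow. So $\ip{R_i}{V_i}$ changes by at most
\[
3L\Delta\cdot2v_i+7L\Delta\norm{R_i}_F\le Ls\big(12v_i^2+14v_i\norm{R_i}_F\big).
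\]
The second term of \eqref{eq:h} is $2r\sqrt d\,L$-Lipschitz. By Lemma~\ref{lem:gauss}(a), so is $b_i$. Summing over $i$ and using Cauchy--Schwarz, for $0\le t\le s$,
\begin{multline*}
\sum_i|h_i(\psi_t(Y_i))-h_i(Y_i)|\\
\le2\beta Ls\big(12\norm{V}_F^2+14\norm{V}_F\norm{R}_F\big)+8rLs\sqrt{dn}\,\norm{V}_F .
\end{multline*}
By \eqref{eq:q}, the first term is at most $48\beta Ls\omega q=\beta q$. The second is at most
\[
8rLs\sqrt{2\kappa dn\,q}\le\beta q+32\kappa(Ls)^2\,\frac{r^2dn}{\beta}\le\beta q+\eta r\,dnL .
\]

\emph{Step 4: conclusion.}
With \eqref{eq:liouville} and \eqref{eq:sumh}, these bounds give $\sum_i\ln w_i\ge s(\cA(Y)-3\eta r\,dnL)$ for every $Y$. By \eqref{eq:test},
\[
\E_\mu\cA\le48L\omega\,\cD(\mu)+3\eta r\,dnL .
\]
Now apply Lemma~\ref{lem:gauss}(b) in setting (A), or Lemma~\ref{lem:gauss}(c) in setting (B), and use $\nu\ge r/2$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:main}, setting (C)]
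Let $m\triangleq(r-dn-1)/2$ and $p\triangleq d(n-1)$. Then $m\ge r/4\ge2$ and $dn\le r/2$. Almost surely $X=Y^\top Y$ is invertible, and we put $P=X^{-1}$.

For a block $i$, let $A=Y_{-i}^\top Y_{-i}$ and $x=Y_{-i}^\top Y_i\in\R^{p\times d}$. Let $x^\star$ and $g$ be the $i$th block columns of $X^\star$ and $Q$ with their diagonal blocks deleted, so that $\ip{G_i}{Y_i}=\ip{g}{x}$. Apply Lemma~\ref{lem:corner} to the frame $Y_{-i}A^{-1/2}$. Under $\pi_i$, the matrix $x$ then has Lebesgue density proportional to
\[
\rho(x)\triangleq e^{-2\beta\ip{g}{x}}\,(\det W(x))^m\,\mathbf 1\{W(x)\succ0\},\qquad W(x)\triangleq I_d-x^\top A^{-1}x .
\]
Write $W_i$ for $W(x)$ at the current point. The block inverse formula gives $P_{[i,i]}=W_i^{-1}$. For every invertible affine map $T$ determined by $Y_{-i}$, a change of variables gives
\begin{equation}\label{eq:affine}
\E_{\pi_i}\big[\mathrm{Jac}(T)\,\rho(Tx)/\rho(x)\big]\le1 .
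\end{equation}
Set
\[
\theta\triangleq\frac{\eta}{2d},\qquad\theta_0\triangleq e^{-7}\theta\,\eta^{2/m},\qquad s\triangleq\frac{\theta_0}{20n},
\qquad\text{so that}\quad s\beta=\frac{r\,\eta^{2/m}}{40e^7\,dnL}.
\]

\emph{Step 1: nearly singular Gram matrices.}
Let $\cB_i=\{\lambda_{\min}(W_i)<\theta_0\}$ and $\cB=\bigcup_i\cB_i$. Take $Tx=(1-\theta)x$ in \eqref{eq:affine}. Its Jacobian is $(1-\theta)^{pd}\ge e^{-r/2}$. The ratio of the exponential factors is at least $e^{-2\beta\theta dL}=e^{-r}$. Each eigenvalue $\lambda$ of $W_i$ becomes $1-(1-\theta)^2(1-\lambda)\ge\max\{\lambda,\theta\}$. Since $3r/2\le6m$, the integrand in \eqref{eq:affine} is at least $(e^{-6}\theta/\lambda_{\min}(W_i))^m$. Markov's inequality gives $\pi_i(\cB_i)\le e^{-m}\eta^2$.

It follows that $\exp(m\mathbf 1_{\cB_i}-\eta^2)$ is a test for block $i$. Summing \eqref{eq:test} over $i$,
\begin{equation}\label{eq:bad}
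m\,\mu(\cB)\le\cD(\mu)+n\eta^2 .
\end{equation}

\emph{Step 2: moving one block column toward $X^\star$.}
Let $z=x^\star-x$ and define
\[
\varrho_i\triangleq(1-s)^{pd}\,\frac{\rho(x+sz)}{\rho(x)},\qquad w_i\triangleq\frac{1+\varrho_i}{2}.
\]
By \eqref{eq:affine} with $Tx=(1-s)x+sx^\star$, the function $w_i$ is a test. Moreover, $\ln w_i\ge\max\{-\ln2,\frac12\ln\varrho_i\}$.

Put $Z=X^\star-X$, whose diagonal blocks vanish, and let $Z_i$ be its $i$th block column. Define
\[
B=-W_i^{-1/2}x^\top A^{-1}z\,W_i^{-1/2},\qquad B'=W_i^{-1/2}z^\top A^{-1}z\,W_i^{-1/2}\succeq0 .
\]
Then $W_i^{-1/2}W(x+sz)W_i^{-1/2}=I_d+J$, where $J=s(B+B^\top)-s^2B'$. The block inverse formula gives
\[
\tr B=\tr(PZ)_{[i,i]},\qquad B'+B^\top B=W_i^{-1/2}Z_i^\top PZ_i\,W_i^{-1/2}.
\]

Suppose that $Y\notin\cB$. Then
\[
\norm{P^{1/2}Z_i}_2\le\sum_j\norm{P_{[j,j]}}_2^{1/2}\norm{Z_{[j,i]}}_2\le2n/\sqrt{\theta_0}.
\]
Hence $s\norm{B}_2\le1/10$, $s^2\norm{B'}_2\le1/100$ and $\norm{J}_2\le1/2$. In particular $W(x+sz)\succ0$. We also have $\norm{J}_F^2\le8s^2\norm{B}_F^2+s^2\tr B'/50$. Using $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$,
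\begin{align*}
\ln\det(I_d+J)&\ge2s\tr B-8s^2\tr(B'+B^\top B)\\
&\ge2s\tr(PZ)_{[i,i]}-\frac{8s^2}{\theta_0}\tr(Z_i^\top PZ_i).
\end{align*}
Now $\tr(PZ)=\ip{P}{X^\star}-dn$, and $\tr(ZPZ)=\tr(X^\star PX^\star)-dn\le n\ip{P}{X^\star}$. Since $8sn/\theta_0\le2$ and $\ip{P}{X^\star}\ge0$, the $n$ log-determinants sum to at least $-2s\,dn$.

The terms $-2\beta s\ip{g}{z}$ sum to $2\beta s(F(Y)-\Fs)$. The logarithms of the Jacobians sum to at least $-2s\,d^2n^2$. As $m+dn\le r=\beta\eta L$, we conclude that
\[
\sum_i\ln\varrho_i\ge2s\beta\big(F(Y)-\Fs-\eta\,dnL\big)\qquad\text{for }Y\notin\cB .
\]

\emph{Step 3: conclusion.}
On $\cB$ we have $\sum_i\ln w_i\ge-n\ge-r/2$ and $s\beta(F(Y)-\Fs)\le2s\beta\,dnL\le r/2$. So for almost every $Y$,
\[
\sum_i\ln w_i\ge s\beta\big(F(Y)-\Fs-\eta\,dnL\big)-r\mathbf 1_{\cB}.
\]
Take expectations and use \eqref{eq:test}, \eqref{eq:bad} and $r\le4m$. This gives
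\[
\E_\mu F-\Fs\le\eta\,dnL+\frac{40e^7\,dnL}{r\,\eta^{2/m}}\big(5\cD(\mu)+4n\eta^2\big).
\]
The claim follows from $\eta^{-2/m}\le\eta^{-8/r}$, $\eta^{2-2/m}\le\eta$ and $n\le r$. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:value}]
Take $c_1=c_0+1$. Since $L/r=1/(\eta\beta)$, $\omega/\eta\ge1$ and $\ell\ge1$, Lemmas~\ref{lem:free} and~\ref{lem:main} give
\[
e_k\triangleq\Phi(\mu^k)-\Fs-\gamma-c_1\eta\ell\,dnL\le\frac{c_1\omega}{\eta}\cdot\frac{\cD(\mu^k)}{\beta}.
\]
The descent inequality of Lemma~\ref{lem:free} then yields
\[
e_{k+1}\le\Big(1-\frac{\eta}{c_1n\omega}\Big)e_k ,
\]
whatever the sign of $e_k$. Because $\cH(\mu^0)/\beta\le\eta\ell\,dnL$, we have $e_0\le2dnL$. Together with $\E F(Y^k)\le\Phi(\mu^k)$, this proves \eqref{eq:value}.

For a small enough absolute constant $c_2$, the stated $\eta$ satisfies $\eta\le1$ and $c_1\eta\ell\le\delta/2$. It then suffices to take $K_1=\lceil c_1n\omega\eta^{-1}\ln(4/\delta)\rceil$. Substituting $\omega$ gives the two counts. \qed
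\end{proof}

\begin{proof}[Theorem~\ref{thm:grad}]
Take $\delta$ as in the statement, and $\eta$ and $K_1$ as in Theorem~\ref{thm:value}. The cost bound follows because $F(\Yout)\le F(Y^{K_1})$. Since $F^\star\ge\Fs$,
\[
\E F(\bar Y^0)-F^\star\le\min\{F(\Yin)-F^\star,\gamma\}+\delta\,dnL .
\]
By Lemma~\ref{lem:bcm}, the gradient bound holds for
\[
K_2=\Big\lceil\frac{4nL\min\{F(\Yin)-F^\star,\gamma\}}{\epsilon}+\frac{4\delta\,dn^2L^2}{\epsilon}\Big\rceil .
\]
The total number of iterations is $n+K_1+K_2$.

In (A) and (B), we have $K_1=\tO(n^2\delta^{-3/2})$. This and the second term of $K_2$ are both $\tO(n^2(dL^2/\epsilon)^{3/5})$. In (C), the second term of $K_2$ equals $2dn^2(L^2/\epsilon)^{1/2+2/r}$. Up to constants and logarithms, the same bound holds for $K_1$, because $(1+8/r)(1/2-2/r)\le1/2+2/r$. \qed
\end{proof}

\section{Miscellaneous Lemmas}
Part (b) below is the averaged-Hessian estimate behind \cite[Theorem~7]{Mei}, and part (c) follows the approach of \cite{McRae,Ling}. We prove all three parts in the form needed here.

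\begin{lemma}\label{lem:gauss}
Let $r\ge d+1$ and $\nu=r-(d+1)/2$. Let $b_i$ be as in \eqref{eq:b}, and let $\cA=\nu F-\sum_ib_i$. The following hold on all of $\St(d,r)^n$.
\begin{enumerate}
\item[(a)] The function $b_i$ is $2d^{3/2}L$-Lipschitz in $Y_i$ for the Frobenius norm.
\item[(b)] $\cA(Y)\ge\nu\big(F(Y)-\Fs-\varphi(F_{\max}-\Fs)\big)$.
\item[(c)] In setting (B), $\cA(Y)\ge\frac{\nu}{2}\big(F(Y)-\Fs\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
All expectations in this proof are over Gaussian matrices. Let $\Gamma\in\R^{r\times d}$ be standard Gaussian and put $N(y,\Gamma)=y\sym(y^\top\Gamma)$. The matrix $y^\top\Gamma$ is standard Gaussian of size $d\times d$, so
\begin{equation}\label{eq:N1}
\E\,N(y,\Gamma)^\top\Gamma=\E\,N(y,\Gamma)^\top N(y,\Gamma)=\tfrac{d+1}{2}I_d .
\end{equation}
For $y,y'\in\St(d,r)$, write
\[
N(y,\Gamma)-N(y',\Gamma)=(y-y')\sym(y^\top\Gamma)+y'\sym((y-y')^\top\Gamma).
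\]
Each summand has mean squared norm at most $d\norm{y-y'}_F^2$. Hence
\begin{equation}\label{eq:N2}
\E\norm{N(y,\Gamma)-N(y',\Gamma)}_F^2\le4d\norm{y-y'}_F^2 .
\end{equation}
Let $N_i=N(Y_i,\Xi_i)$, so that $\proj_{Y_i}(\Xi_i)=\Xi_i-N_i$, and let $N=[N_1\ \cdots\ N_n]$. Each $\Xi_i$ is standard Gaussian, and $\E[\Xi_j\mid\Xi_i]=\Xi_iX^\star_{[i,j]}$. By \eqref{eq:N1},
\[
\E\,\Xi_i^\top\Xi_j=rX^\star_{[i,j]},\qquad
\E\,N_i^\top\Xi_j=\E\,\Xi_i^\top N_j=\tfrac{d+1}{2}X^\star_{[i,j]} .
\]
Therefore
\begin{equation}\label{eq:b2}
b_i=\sum_{j\ne i}\ip{Q_{[i,j]}}{(r-d-1)X^\star_{[i,j]}+\E\,N_i^\top N_j}.
\end{equation}

(a) Only $N_i$ depends on $Y_i$ in \eqref{eq:b2}. The claim follows from Cauchy--Schwarz, \eqref{eq:N2}, and $\E\norm{N_j}_F^2=d(d+1)/2\le d^2$.

(b) By \eqref{eq:N1}, the matrix $X'=\frac{2}{d+1}\E\,N^\top N$ is feasible for Problem~\ref{prob:sdp}. Summing \eqref{eq:b2} gives
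\begin{equation}\label{eq:A}
\cA(Y)=\nu\big(F(Y)-\Fs\big)-\tfrac{d+1}{2}\big(\ip{Q}{X'}-\Fs\big).
\end{equation}
Now use $\ip{Q}{X'}\le F_{\max}$ and $(d+1)/2=\nu\varphi$.

(c) Every feasible $X$ satisfies $\ip{S}{X}=\ip{Q}{X}-\Fs$. The subtracted term in \eqref{eq:A} thus equals $\E\ip{S}{N^\top N}$. Let $\Pi=I-O^\top O/n$, and let $\lambda$ be the smallest nonzero eigenvalue of $S$. Then $\lambda\Pi\preceq S\preceq\chi\lambda\Pi$. Every $M\in\R^{r\times dn}$ satisfies
\[
\norm{M\Pi}_F^2=\frac1{2n}\sum_{i,j}\norm{M_iO_i^\top-M_jO_j^\top}_F^2 .
\]
We may take $\Xi=\Gamma O$, and then $N_iO_i^\top=N(Y_iO_i^\top,\Gamma)$. By \eqref{eq:N2},
\[
\E\ip{S}{N^\top N}\le\chi\lambda\,\E\norm{N\Pi}_F^2\le4d\chi\lambda\norm{Y\Pi}_F^2\le4d\chi\big(F(Y)-\Fs\big).
\]
Finally, $r\ge9d\chi$ implies $\nu\ge8d\chi$, and \eqref{eq:A} gives the claim. \qed
\end{proof}

The last lemma is the classical law of a corner of a random orthogonal matrix \cite[Chapter~7]{Eaton}.

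\begin{lemma}\label{lem:corner}
Let $d\le p\le r-d$, let $U\in\St(p,r)$, and let $y$ have law $\sigma$. Then $a=U^\top y$ has a Lebesgue density on $\R^{p\times d}$ that is proportional to $\det(I_d-a^\top a)^{(r-p-d-1)/2}$ on $\{\norm{a}_2<1\}$ and vanishes elsewhere.
\end{lemma}

\end{appendices}
\end{document}
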